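\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\calclayout
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\gB}{\gamma_{\mathrm{HJB}}}
\newcommand{\uB}{u_{\mathrm{HJB}}}
\newcommand{\tp}{^{\top}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title[HJI and HJB synthesis with control constraints]{How far the HJI synthesis can improve on the HJB synthesis for linear systems with control constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For deterministic linear systems of order $d$ with positive definite quadratic cost and a closed convex control set, the optimal $\cH_\infty$ level $\gamma^*$ is bounded from below by means of the $L^2$ gain $\gB$ of the Hamilton-Jacobi-Bellman feedback. If the recession cone of the control set is a subspace through which the system can be stabilized, then $\gamma^*\ge\gB/((2+o(1))d)$, and the constant $2$ is optimal. For matched disturbances, the worst ratio $\gB/\gamma^*$ is of order $\sqrt d$ without constraints, and it rises to $(2+o(1))d$ for stable systems in which one of two inputs saturates. If two inputs are bounded from one side only, the ratio is unbounded already for $d=2$.
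\end{abstract}

\maketitle

\section{Introduction}

Dynamic programming offers two feedback laws for a system with disturbances. The Hamilton-Jacobi-Bellman (HJB) synthesis ignores the disturbance and minimizes the nominal cost. The Hamilton-Jacobi-Isaacs (HJI) synthesis treats the disturbance as an opponent and aims at a prescribed $L^2$ gain $\gamma$, which cannot be smaller than the optimal level $\gamma^*$. The second law is more expensive to compute, since policy iteration then needs two nested loops \cite{BM98}. One would therefore like to know how much attenuation the extra work can buy.

Kundu and Kunisch \cite{KK26} analyze this bilevel iteration under hard convex control constraints. They also compare the two syntheses numerically and find disturbances which the HJI feedback rejects while the HJB feedback does not. In their tests the disturbance is matched, that is, it enters through the control channel. These experiments leave open how large the gain $\gB$ of the HJB feedback can be relative to $\gamma^*$, and whether the constraints affect the answer. The same ratio limits the levels $\gamma$ at which the HJB feedback can initialize the bilevel iteration.

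Without constraints, the $\cH_2$ and $\cH_\infty$ controllers of a linear system were compared by Zhou \cite{Z92}, which is the closest earlier work known to us. In that case the closed loops are linear, and a ratio of order $d$ reflects the bound of Enns and Glover \cite{E84,G84} on a transfer function by twice the sum of its Hankel singular values. We claim no novelty for this order in the unconstrained case. With constraints the HJB feedback is nonlinear, and there is no transfer function to estimate. Finite gain stabilization under saturation is studied in \cite{LCS96}, constrained $\cH_\infty$ problems in \cite{MRVK06}, and lower bounds for constrained min-max costs in \cite{SG13}. Performance bounds for nominal predictive control with parametric model errors are given in \cite{LSD24}. We are not aware of a published bound on $\gB/\gamma^*$ under hard constraints which depends on the dimension alone.

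In this article the dynamics are linear and deterministic, and the cost is quadratic and positive definite. We prove the lower bound
\[
\gamma^*\ge \gB/c_d,\qquad c_d\le 4d+1,\qquad c_d=2d+O(\sqrt d\,\ln d),
\]
provided that the recession cone of the control set $U$ is a subspace through which the system can be stabilized. This covers stable systems with any compact convex $U$ containing the origin. For every $U$ with the origin in its interior, $c_d$ cannot be replaced by a number below $2d-2$. For matched disturbances we then show that the constraints determine the size of the gap:
\begin{center}
\begin{tabular}{ll}
\hline
control set & supremum of $\gB/\gamma^*$ over matched problems\\
\hline
$\R^m$ (stabilizable systems) & between $c\sqrt d$ and $3\sqrt d$\\
$[-1,1]\times\R$ (stable systems) & between $2d-2$ and $c_d$\\
$[-1,\infty)^2$ & $+\infty$, already for $d=2$\\
\hline
\end{tabular}
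\end{center}
The main step is an inequality which bounds the deviation of the nonlinear closed loop from a linear system by the same deviation, restarted at later times. It leads to a recursion over time horizons.

Section 2 contains the lower bound for $\gamma^*$. Section 3 treats matched disturbances without constraints. The examples are constructed in Section 4, and we end with some concluding remarks.

\section{$\cH_\infty$ performance of the constrained HJB feedback}

Consider the system and the cost
\begin{gather}
\dot y=Ay+Bu+Dw,\qquad y(0)=x\in\R^d,\label{sys}\\
\cJ(u,w;x)=\int_0^\infty\big(y\tp Qy+u\tp Ru-\gamma^2w\tp Pw\big)\,dt,\notag
\end{gather}
where $Q$, $R$, $P$ are positive definite, $w\in L^2(0,\infty;\R^q)$, and $u\in\cU=L^2(0,\infty;U)$. The set $U\subset\R^m$ is closed and convex and contains the origin. Its recession cone is $U_\infty=\bigcap_{\alpha>0}\alpha U$. We write $|\cdot|$ for Euclidean and operator norms, $|\cdot|_F$ for the Frobenius norm, and $\norm{\cdot}$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,\infty)$.

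The \emph{gain} of a continuous feedback law $\R^d\to U$ is the infimum of all $\gamma>0$ such that, for $x=0$ and every $w$, all closed loop solutions exist on $[0,\infty)$ and satisfy
\[
\int_0^T\big(y\tp Qy+u\tp Ru\big)\,dt\le\gamma^2\int_0^Tw\tp Pw\,dt\qquad\text{for all }T>0 .
\]
The infimum of the gains of all such laws is $\gamma^*$. The HJB value function and, if it is of class $C^1$, the HJB feedback are
\[
V(x)=\inf_{u\in\cU}\cJ(u,0;x),\qquad \uB(x)=\mathcal P_U\big(-\tfrac12R^{-1}B\tp\nabla V(x)\big),
\]
where $\mathcal P_U$ is the projection onto $U$ in the $R$-weighted inner product. The gain of $\uB$ is denoted by $\gB$.

\begin{assumption}\label{ass}
The cone $U_\infty$ is a linear subspace, and $A+BK_0$ is Hurwitz for some matrix $K_0$ with range in $U_\infty$.
\end{assumption}

\begin{remark}
The first condition holds if $U$ is bounded or if $U=-U$. The second one is stabilizability if $U=\R^m$, and it says that $A$ is Hurwitz if $U$ is bounded. In the latter case some stability is needed, since a bounded control cannot keep the gain finite when $w$ excites an exponentially unstable mode.
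\end{remark}

In Sections 2 and 3 we take $R=I$ and $P=I$. This is achieved by linear changes of $u$ and $w$, which preserve Assumption \ref{ass}. We set $C=Q^{1/2}$ and $z=(Cy,u)$, so that the running cost is $|z|^2-\gamma^2|w|^2$. For a matrix $K$ we write $A_K=A+BK$ and $C_Ky=(Cy,Ky)$. The first lemma collects standard facts from convex optimal control, compare \cite{G05}.

\begin{lemma}\label{lem:hjb}
Suppose that $A_K$ is Hurwitz and that $U+Kx=U$ for all $x$. Then the problem with $w=0$ has a unique optimal trajectory $y_x$, with output $z_x=(Cy_x,u_x)$, and $y_x(t)\to0$. The function $V$ has a Lipschitz gradient, $u_x=\uB(y_x)$, and $p=\frac12\nabla V$ satisfies
\begin{gather}
p(x)=\int_0^\infty e^{A_K\tp\tau}C_K\tp z_x(\tau)\,d\tau,\label{costate}\\
2p(x)\tp\big(Ax+B\uB(x)\big)+|Cx|^2+|\uB(x)|^2=0,\label{hjb}\\
\big\langle u_x+B\tp p(y_x),\,v-v_x\big\rangle\ge0\quad\text{for all }v\in\cU,\quad\text{where }v_x=u_x-Ky_x.\label{vi}
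\end{gather}
\end{lemma}

\begin{proof}
Substitute $u=Ky+v$. The admissible controls of finite cost correspond exactly to $v\in\cU$. We have $z=Ox+Hv$ with
\[
(Ox)(t)=C_Ke^{A_Kt}x,\qquad (Hv)(t)=(0,v(t))+\int_0^tC_Ke^{A_K(t-s)}Bv(s)\,ds .
\]
The operator $H$ is bounded. It is also bounded from below, because $v=u-Ky$ and $C$ is invertible. Hence $H\cU$ is closed and convex, and $V(x)$ is the squared distance from $-Ox$ to $H\cU$. Therefore $z_x$ is unique and Lipschitz in $x$, and $\nabla V(x)=2O^*z_x$, which is \eqref{costate}. Moreover $y_x(t)\to0$, since $v_x\in L^2$.

By uniqueness $z_{y_x(t)}=z_x(t+\cdot)$, so that $H^*z_x=u_x+B\tp p(y_x)$. Thus \eqref{vi} is the optimality condition. Its pointwise form, together with $U-v_x(t)=U-u_x(t)$, gives $u_x=\uB(y_x)$. Differentiating $V(y_x(t))=\int_t^\infty|z_x|^2$ at $t=0$ gives \eqref{hjb}.
\end{proof}

Next we show that every level above $\gamma^*$ is achieved by a linear feedback. For $U=\R^m$ this is a classical fact of $\cH_\infty$ theory \cite{BB95}.

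\begin{lemma}\label{lem:ric}
Let Assumption \ref{ass} hold, let $\gamma>\gamma^*$, and let $\Pi$ be the orthogonal projection onto $U_\infty$. Then there exists $X>0$ such that $K=-\Pi B\tp X$ satisfies
\begin{equation}\label{ric}
A_K\tp X+XA_K+C_K\tp C_K+\gamma^{-2}XDD\tp X\le0 .
\end{equation}
In particular $A_K$ is Hurwitz, and Lemma \ref{lem:hjb} applies to $K$.
\end{lemma}

\begin{proof}
Fix $\gamma_1\in(\gamma^*,\gamma)$. For a compactly supported Lipschitz function $\lambda:[0,\infty)\to\R^d$ put
\[
\zeta=-C^{-1}(\dot\lambda+A\tp\lambda),\qquad N(\lambda)^2=\norm{\zeta}^2+\norm{\Pi B\tp\lambda}^2 .
\]
For $x=0$ and $w=nD\tp\lambda$ there is a control $u\in\cU$ with $\norm z\le\gamma_1\norm w$. The closed convex set $(I-\Pi)U=U\cap U_\infty^\perp$ has a trivial recession cone, so it lies in a ball of some radius $r_0$. Integrating $\frac d{dt}(\lambda\tp y)$ we find
\[
n\norm{D\tp\lambda}^2=\langle\zeta,Cy\rangle-\langle B\tp\lambda,u\rangle
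\le n\gamma_1N(\lambda)\norm{D\tp\lambda}+r_0\norm{B\tp\lambda}_{L^1}.
\]
Letting $n\to\infty$ gives $\norm{D\tp\lambda}\le\gamma_1N(\lambda)$. Further,
\[
\lambda(0)=\int_0^\infty e^{A_{K_0}\tp t}\big(C\zeta-K_0\tp\Pi B\tp\lambda\big)\,dt,
\]
so $|\lambda(0)|$ is bounded by a multiple of $N(\lambda)$. Hence the quadratic form $N(\lambda)^2-\gamma^{-2}\norm{D\tp\lambda}^2$ dominates a positive multiple of $|\lambda(0)|^2$. Its infimum subject to $\lambda(0)=\xi$ is therefore a quadratic form $\xi\tp Y\xi$ with $Y>0$.

Follow the path $\xi-t(A\tp\xi+C\zeta_0)$ on $[0,h]$, continue it almost optimally, and let $h\to0$. This shows that for all $\xi,\zeta_0\in\R^d$
\[
0\le|\zeta_0|^2+|\Pi B\tp\xi|^2-\gamma^{-2}|D\tp\xi|^2-2\xi\tp Y(A\tp\xi+C\zeta_0).
\]
With $\zeta_0=CY\xi$ and $X=Y^{-1}$ we obtain
\begin{equation}\label{ric2}
A\tp X+XA+Q-XB\Pi B\tp X+\gamma^{-2}XDD\tp X\le0,
\end{equation}
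which is \eqref{ric}.
\end{proof}

For the rest of this section we fix $\gamma>\gamma^*$ and $K$ as in Lemma \ref{lem:ric}, and we exclude the trivial case $D=0$. Let
\[
G(\tau)=C_Ke^{A_K\tau}D,\qquad \tau\ge0 .
\]
By \eqref{ric} we have $\norm{G*w}\le\gamma\norm w$. The next lemma decomposes $G$ according to time scales. It uses the level function of Halperin \cite{H53} to estimate a norm of the type introduced by Beurling \cite{B64}, and it is related to the $L^1$ bound for impulse responses in \cite{GCP88}.

\begin{lemma}\label{lem:ker}
There is a continuous nonincreasing function $\rho:(0,\infty)\to(0,\infty)$ with
\begin{equation}\label{rho}
\int_0^\infty\rho(\sigma)\,d\sigma\le2d\gamma,\qquad \sigma\rho(\sigma)\le\sqrt{2d}\,\gamma,
\end{equation}
such that the measure $\nu=-d\rho$ satisfies, for all $a\in L^2$,
\begin{equation}\label{layer}
\int_0^\infty|G(\tau)|\,|a(\tau)|\,d\tau\le\int_0^\infty\sqrt\sigma\,\norm a_{L^2(0,\sigma)}\,d\nu(\sigma).
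\end{equation}
\end{lemma}

\begin{proof}
Put $\varphi=|G|$, which is continuous and positive. Choose state coordinates in which $X=I$. By \eqref{ric}, $e^{A_Kt}$ is a contraction, the observability Gramian of $(C_K,A_K)$ satisfies $W_o\le I$, and the controllability Gramian of $(A_K,D)$ satisfies $W_c\le\gamma^2I$. For $s\ge2t$ we have $\varphi(s)\le|C_Ke^{A_Kt}|_F\,|e^{A_Kt}D|_F$. Consequently
\begin{gather}
\int_0^\infty\sup_{s\ge\tau}\varphi(s)\,d\tau\le2\big(\operatorname{tr}W_o\,\operatorname{tr}W_c\big)^{1/2}\le2d\gamma,\label{g1}\\
\int_0^\infty\tau\varphi(\tau)^2d\tau\le\int_0^\infty\!\!\int_0^\infty|G(t+s)|_F^2\,ds\,dt=\operatorname{tr}(W_oW_c)\le d\gamma^2.\label{g2}
\end{gather}

Let $\Phi(\tau)=\int_0^\tau\varphi^2$ and let $\widehat\Phi$ be its least concave majorant. The two functions agree at $0$ and at $\infty$. On each component of $\{\widehat\Phi>\Phi\}$ the function $\widehat\Phi$ is affine, and these components are bounded because $\Phi$ is bounded and strictly increasing. At a contact point $\tau>0$, that is, where $\widehat\Phi=\Phi$, the majorant is differentiable with derivative $\varphi(\tau)^2$. Thus $\rho=(\widehat\Phi')^{1/2}$ is continuous, positive and nonincreasing, and $\nu$ is carried by the contact set.

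If $\tau$ lies in a component $(\alpha,\beta)$, then $\rho(\tau)^2$ equals the mean of $\varphi^2$ over $(\alpha,\beta)$ and is at most its mean over $(\tau,\beta)$. Hence $\rho(\tau)\le\sup_{s\ge\tau}\varphi(s)$ for all $\tau$, and \eqref{g1} gives the first bound in \eqref{rho}. The second one follows from \eqref{g2} and
\[
\tfrac12\sigma^2\rho(\sigma)^2\le\int_0^\infty\tau\rho^2\,d\tau=\int_0^\infty\big(\Phi(\infty)-\widehat\Phi\big)\,d\tau
\le\int_0^\infty\big(\Phi(\infty)-\Phi\big)\,d\tau=\int_0^\infty\tau\varphi^2\,d\tau .
\]
Finally, $\int_0^\sigma\varphi^2/\rho^2=\sigma$ at each contact point $\sigma$. We write
\[
\int_0^\infty\varphi|a|\,d\tau=\int_0^\infty\!\!\int_0^\sigma\frac\varphi\rho\,|a|\,d\tau\,d\nu(\sigma),
\]
and the Cauchy-Schwarz inequality gives \eqref{layer}.
\end{proof}

Now let $w$ vanish outside $[0,T]$, and let $y$ and $z$ be the state and the output of \eqref{sys} with $u=\uB(y)$. We define the deviation from the linear response, and the deviation restarted at time $t$, by
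\[
a[x,w]=z-z_x-G*w,\qquad a_t=a[y(t),w(t+\cdot)].
\]

\begin{lemma}\label{lem:key}
With this notation,
\begin{equation}\label{key}
\norm{a[x,w]}^2\le-2\int_0^T\!\!\int_0^\infty a_t(\tau)\tp G(\tau)w(t)\,d\tau\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Both $y$ and $y_x$ tend to zero. By \eqref{hjb} we have $\frac d{dt}V(y)=-|z|^2+2p(y)\tp Dw$, and hence
\[
\norm z^2=\norm{z_x}^2+2\langle p(y),Dw\rangle .
\]
By \eqref{costate}, $\frac d{dt}p(y_x)=-A_K\tp p(y_x)-C_K\tp z_x$. With $v=u-Ky\in\cU$ this yields
\[
\frac d{dt}\,p(y_x)\tp(y-y_x)=-z_x\tp(z-z_x)+\big(u_x+B\tp p(y_x)\big)\tp(v-v_x)+p(y_x)\tp Dw .
\]
We integrate and use \eqref{vi} to obtain $\langle z_x,z-z_x\rangle\ge\langle p(y_x),Dw\rangle$. Therefore, again by \eqref{costate},
\begin{equation}\label{breg}
\begin{aligned}
\norm{z-z_x}^2&\le2\langle p(y)-p(y_x),Dw\rangle\\
&=2\int_0^T\!\!\int_0^\infty\big(z_{y(t)}(\tau)-z_x(t+\tau)\big)\tp G(\tau)w(t)\,d\tau\,dt .
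\end{aligned}
\end{equation}
Put $a=a[x,w]$, $\zeta=G*w$ and $\zeta_t=G*(w\mathbf 1_{[0,t]})$. The definitions of $a$ and $a_t$ give
\[
z_{y(t)}(\tau)-z_x(t+\tau)=a(t+\tau)+\zeta_t(t+\tau)-a_t(\tau).
\]
The first term contributes $2\langle a,\zeta\rangle$ to the right-hand side of \eqref{breg}. The second term contributes $\int_0^T\frac d{dt}\norm{\zeta_t}^2dt=\norm\zeta^2$. The left-hand side is $\norm{a+\zeta}^2$, and \eqref{key} follows.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and set
\[
c_d=1+\min\Big\{4d,\ \ 2d+\sqrt{8d}\,\Big(2+\ln\big(1+\sqrt{d/2}\,\big)\Big)\Big\}.
\]
Then the closed loop with the HJB feedback satisfies
\begin{equation}\label{incr}
\norm{z-z_x}\le c_d\,\gamma^*\norm w\qquad\text{for all }x\in\R^d,\ w\in L^2 .
\end{equation}
In particular, $\gamma^*\ge\gB/c_d$.
\end{theorem}

\begin{proof}
Let $\Gamma(T)$ be the supremum of $\norm{a[x,w]}/\norm w$ over all $x$ and all $w\ne0$ which vanish outside $[0,T]$. This function is nondecreasing. To see that it is finite, fix $x$ and $w$. Then $\sup_t\norm{a_t}<\infty$, and \eqref{key}, applied to each $a_t$, gives $\sup_t\norm{a_t}\le2\norm G\,\norm w_{L^1}$. Thus $\Gamma(T)\le2\sqrt T\,\norm G$.

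Since $\uB$ is Lipschitz, the restriction of $a_t$ to $(0,\sigma)$ depends only on $y(t)$ and on the restriction of $w$ to $(t,t+\sigma)$. Writing $\sigma\wedge T=\min\{\sigma,T\}$, we therefore have
\[
\norm{a_t}_{L^2(0,\sigma)}\le\Gamma(\sigma\wedge T)\,\norm w_{L^2(t,t+\sigma)} .
\]
By the Cauchy-Schwarz inequality and Fubini's theorem,
\[
\int_0^T|w(t)|\,\norm w_{L^2(t,t+\sigma)}\,dt\le\sqrt{\sigma\wedge T}\,\norm w^2 .
\]
Combining these estimates with \eqref{key} and \eqref{layer}, we arrive at
\begin{equation}\label{rec}
\Gamma(T)^2\le2\int_0^\infty\sqrt{\sigma\,(\sigma\wedge T)}\;\Gamma(\sigma\wedge T)\,d\nu(\sigma).
\end{equation}
The measure $d\mu=\sigma\,d\nu$ has no atoms, and its total mass is $\int\rho\le\bar\mu:=2d\gamma$. Hence \eqref{rec} implies $\Gamma(T)\le2\bar\mu=4d\gamma$.

To obtain the second bound we separate the scales above $T$. With $b=\sqrt{8d}\,\gamma$, \eqref{rho} gives
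\[
\int_T^\infty\sqrt{\sigma T}\,d\nu(\sigma)=T\rho(T)+\frac12\int_T^\infty\sqrt{T/\sigma}\,\rho(\sigma)\,d\sigma\le b .
\]
Thus $\Gamma(T)^2\le2b\,\Gamma(T)+2\int_0^T\Gamma\,d\mu$, which implies
\[
\Gamma\le b+S,\qquad\text{where }S(T)=\Big(b^2+2\int_0^T\Gamma\,d\mu\Big)^{1/2}.
\]
The function $S$ is continuous and nondecreasing, $S(0)=b$, and $S\,dS=\Gamma\,d\mu\le(b+S)\,d\mu$. In particular $dS\le2\,d\mu$ and $S\le b+2\bar\mu$. Integrating $\frac S{b+S}\,dS\le d\mu$ we get
\[
S\le b+\bar\mu+b\ln\frac{b+S}{2b}\le b+\bar\mu+b\ln\Big(1+\frac{\bar\mu}b\Big).
\]
As $\bar\mu/b=\sqrt{d/2}$, the two bounds together give $\Gamma(T)\le(c_d-1)\gamma$ for all $T$. Hence $\norm{z-z_x}\le c_d\gamma\norm w$ for compactly supported $w$, and by causality for all $w$. Let $\gamma\downarrow\gamma^*$ to obtain \eqref{incr}. The last claim follows from $z_0=0$ and causality.
\end{proof}

\begin{remark}\label{rem:pi}
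Suppose that the policy iteration of \cite[Algorithm 1]{KK26} is started with $u^{(0)}=\uB$. The upper bound for its first inner loop in \cite[Theorem 2.1]{KK26} is $V^{(0)}_\gamma(x)=\sup_w\cJ(\uB,w;x)$. Under Assumption \ref{ass} we have $\norm z\le\sqrt{V(x)}+c_d\gamma^*\norm w$ by \eqref{incr}. Maximizing over $\norm w$ gives
\[
V\le V_\gamma\le V_\gamma^{(0)}\le\frac V{1-(c_d\gamma^*/\gamma)^2}\qquad\text{for }\gamma>c_d\gamma^*,
\]
where $V_\gamma$ is the min-max value over feedback laws. This also quantifies the convergence of the HJI value to the HJB value as $\gamma\to\infty$.

In contrast, for $\gamma<\gB$ the limit equation of that inner loop \cite[Remark 4]{KK26} has no nonnegative solution in $C^1(\R^d)$ which vanishes at the origin. Indeed, completing the square along trajectories would give $\gB\le\gamma$. The examples below therefore show by how much the input condition $\gamma\ge\gamma^*$ must be strengthened for this initialization.
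\end{remark}

\section{$\cH_\infty$ performance for matched disturbances without constraints}

We call a problem \emph{matched} if $D=B$ and $P$ is a positive multiple of $R$. The multiple does not affect the ratio $\gB/\gamma^*$. We use the following result \cite{E84,G84}: the $\cH_\infty$ norm of a stable, strictly proper system of order $d$ is at most $2d$ times its Hankel norm, which is the $L^2$ gain from past inputs to future outputs.

\begin{theorem}\label{thm:matched}
If the problem is matched, $U=\R^m$, and $(A,B)$ is stabilizable, then $\gB\le3\sqrt d\,\gamma^*$.
\end{theorem}

\begin{proof}
We may take $R=P=I$ and $D=B$. The HJB feedback $u=-B\tp p(y)$ is linear, and \eqref{hjb} gives $\frac d{dt}V(y)=|w|^2-|Cy|^2-|u+w|^2$. For $x=0$ we obtain Kalman's inequality \cite{K64}
\begin{equation}\label{kalman}
\norm{Cy}^2+\norm{u+w}^2\le\norm w^2 .
\end{equation}
Hence $\gB\le2$, which proves the claim if $\gamma^*\ge2/(3\sqrt d)$.

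Otherwise choose $\gamma^*<\gamma<2/(3\sqrt d)$ and put $\gamma_0^2=\gamma^2/(1-\gamma^2)$, so that $\gamma_0^2\le\frac95\gamma^2\le\frac4{5d}$. Inequality \eqref{ric2} reads $A\tp X+XA+Q+\gamma_0^{-2}XBB\tp X\le0$. Thus $A$ is Hurwitz, and convolution with $Ce^{A\tau}B$ has norm at most $\gamma_0$. By \eqref{kalman}, $\norm{Cy}\le\gamma_0\norm{u+w}\le\gamma_0\norm w$. If $w$ vanishes after time $T$, then \eqref{costate} with $K=0$ gives
\[
u(t)=-\int_0^\infty\big(Ce^{A\tau}B\big)\tp Cy(t+\tau)\,d\tau\qquad\text{for }t\ge T .
\]
Therefore $\norm u_{L^2(T,\infty)}\le\gamma_0\norm{Cy}\le\gamma_0^2\norm w$. So the closed loop map $w\mapsto u$ has Hankel norm at most $\gamma_0^2$, and its $\cH_\infty$ norm is at most $2d\gamma_0^2$. Consequently
\[
\gB^2\le\gamma_0^2\,(1+4d^2\gamma_0^2)\le\tfrac95\big(1+\tfrac{16}5d\big)\gamma^2\le9d\gamma^2 .
\]
It remains to let $\gamma\downarrow\gamma^*$.
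\end{proof}

\section{Examples}

From now on $R$ and $P$ are not normalized. For $\alpha>0$ let $V_\alpha$ denote the HJB value function for the control set $\alpha U$, and let $V_0$ be the one for $U_\infty$. These functions are convex. Multiplying $(y,u,w)$ by $\alpha$ shows that $\gB$ and $\gamma^*$ are the same for $\alpha U$ as for $U$. Small values of $\alpha$ correspond to large disturbances.

\begin{lemma}\label{lem:scale}
If $V_0$ is finite, then $V_\alpha\uparrow V_0$ locally uniformly as $\alpha\downarrow0$. If all these functions are differentiable, then their gradients converge locally uniformly as well.
\end{lemma}

\begin{proof}
The sets $\alpha U$ decrease to $U_\infty$, so $V_\alpha$ increases and $V_\alpha\le V_0$. Optimal pairs $(y,u)$ exist by weak compactness. For fixed $x$ they are bounded in $L^2$ as $\alpha\downarrow0$. A weak limit solves the state equation and has its control in every $\alpha U$, hence in $U_\infty$. By lower semicontinuity of the cost, $V_\alpha(x)\to V_0(x)$. For finite convex functions, pointwise convergence implies both assertions \cite[Theorems 10.8 and 25.7]{R70}.
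\end{proof}

\subsection{Example 1: the constant $2$ is optimal}
Widely separated real poles are the classical way to approach equality in the bound of \cite{E84,G84}. Here they appear as the zeros of a stable system.

\begin{theorem}\label{thm:sharp}
Let $d\ge2$, $\gamma>1$ and $c'<2d-2$, and let $U$ contain the origin in its interior. Then there is a problem of order $d$ with control set $U$ and Hurwitz matrix $A$ such that $\gamma^*\le\gamma$ and $\gB\ge c'$.
\end{theorem}

\begin{proof}
Let $n=d-1$ and $\theta\in(0,1)$. For $j=1,\dots,n$ put $\lambda_j=\theta^j$, $b_j=\sqrt{2\lambda_j}$, $e_j=(-1)^jb_j$, and let $\Lambda=\operatorname{diag}(\lambda_j)$. With the state $(\eta,\xi)\in\R^n\times\R$ and a scalar disturbance, consider
\begin{equation}\label{ex1}
\dot\eta=\Lambda\eta+b\xi+ew,\qquad \dot\xi=-N(\xi-k\eta)+u_1 .
\end{equation}
The state cost is $\xi^2+\varepsilon|\eta|^2$, and $R=\varepsilon I$, $P=1$. We choose $\theta$, the row vector $k$, $N$ and $\varepsilon$ in this order.

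\emph{Choice of $\theta$.} Let $\xi_*$ be the function of least $L^2$ norm with
\begin{equation}\label{mom}
\int_0^\infty e^{-\lambda_jt}\xi(t)\,dt=-(-1)^j,\qquad j=1,\dots,n .
\end{equation}
It has the form $\xi_*=-\sum_l2s_l\lambda_le^{-\lambda_lt}$, where $\sum_l\frac{2\lambda_l}{\lambda_j+\lambda_l}s_l=(-1)^j$. As $\theta\to0$ these equations tend to the nonsingular system $s_j+2\sum_{l<j}s_l=(-1)^j$, whose solution satisfies $\sum_{l\le j}s_l=(-1)^jj$. Hence $|\int\xi_*|=2|\sum_ls_l|\to2n$. Moreover, the matrices $W_b=(b_jb_l/(\lambda_j+\lambda_l))$ and $W_e=(e_je_l/(\lambda_j+\lambda_l))$ both tend to $I$. We fix $\theta$ such that $|\int\xi_*|>c'$ and $W_b-\gamma^{-2}W_e>0$.

\emph{The bound on $\gamma^*$.} For small $\delta>0$ the matrix $Y=W_b-\gamma^{-2}W_e-\frac\delta2\Lambda^{-1}$ is positive definite, and $\Lambda Y+Y\Lambda=bb\tp-\gamma^{-2}ee\tp-\delta I$. Put $X=Y^{-1}$, $k=-b\tp X$ and $\vartheta=\xi-k\eta$. For $u=0$ we have
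\begin{equation}\label{form}
\frac d{dt}\big(\eta\tp X\eta+\vartheta^2\big)+\xi^2-\gamma^2w^2=\psi(\eta,\vartheta,w)-2N\vartheta^2,
\end{equation}
where the quadratic form $\psi$ does not depend on $N$, and
\[
\psi(\eta,0,w)=-\delta|X\eta|^2-\big(\gamma w-\gamma^{-1}e\tp X\eta\big)^2
\]
is negative definite. So \eqref{form} is negative definite for a sufficiently large $N$, and it remains so after adding $\varepsilon|\eta|^2$ with small $\varepsilon$. Hence $A$ is Hurwitz and the feedback $u=0$ has gain at most $\gamma$.

\emph{The bound on $\gB$.} First drop the constraint. Let $(\eta_\varepsilon,\xi_\varepsilon)$ be the optimal trajectory from $(e,0)$, which is the impulse response of the linear HJB closed loop. Since $\eta_\varepsilon\in L^2$, the function $\xi_\varepsilon$ satisfies \eqref{mom}. Conversely, each $\xi\in C_c^\infty(0,\infty)$ which satisfies \eqref{mom} defines a trajectory from $(e,0)$ with compactly supported $\eta$ and $u_1$, whose cost is $\norm\xi^2+O(\varepsilon)$. Such functions are dense in the affine space \eqref{mom}. Therefore $\limsup_{\varepsilon\to0}\norm{\xi_\varepsilon}\le\norm{\xi_*}$, and
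\[
\norm{\xi_\varepsilon-\xi_*}^2=\norm{\xi_\varepsilon}^2-\norm{\xi_*}^2\to0 .
\]
The Fourier transforms then converge in $L^2$, so that
\[
\liminf_{\varepsilon\to0}\norm{\widehat{\xi_\varepsilon}}_{L^\infty}\ge\norm{\widehat{\xi_*}}_{L^\infty}\ge\Big|\int_0^\infty\xi_*\,dt\Big|>c'.
\]
Thus the linear HJB closed loop has gain larger than $c'$ for small $\varepsilon$.

Near the origin the unconstrained optimal controls take values in $U$, so $\uB$ coincides with the linear feedback there. A sufficiently small multiple of any disturbance keeps the state in this neighborhood. Hence $\gB\ge c'$.
\end{proof}

\subsection{Example 2: matched disturbances without constraints}

\begin{theorem}
There is an absolute constant $c>0$ such that, for every $d$ and $m$, some matched problem of order $d$ with $U=\R^m$ and Hurwitz matrix $A$ satisfies $\gB\ge c\sqrt d\,\gamma^*>0$.
\end{theorem}

\begin{proof}
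Since $\gB\ge\gamma^*$ and unused inputs can be added, we may assume that $d$ is large and $m=1$. Let $n=\lfloor(d-1)/2\rfloor$, $\varepsilon=\pi/n\le1/120$, $\mu_j=2^{1-j}$, and $M=M_0M_1\cdots M_n$, where
\[
M_0(s)=\frac{s+\sqrt{1+120\varepsilon}}{s+1},\qquad
M_j(s)=\frac{s^2+\mu_js\cos\varepsilon+1+\mu_j\sin\varepsilon}{s^2+\mu_js+1}\quad(j\ge1).
\]
All zeros and poles lie in the open left half-plane, and $M(\infty)=1$. Since $M_j(i)=e^{-i\varepsilon}$ for $j\ge1$, we have $M(i)=-M_0(i)$. For real $\omega$ put $x_j=(1-\omega^2)/\mu_j$. Then $x_j^2+2\omega^2\ge1$, and
\[
\big||M_j(i\omega)|^2-1\big|=\frac{|x_j|(2+\mu_j\sin\varepsilon)\sin\varepsilon}{x_j^2+\omega^2}\le\frac{6\varepsilon|x_j|}{1+x_j^2}.
\]
The sum over $j\ge1$ is at most $6\varepsilon\min\{4,2/|1-\omega^2|\}\le h$, where $h=60\varepsilon/(1+\omega^2)\le\frac12$. As $|M_0(i\omega)|^2=1+2h$, we obtain
\[
1\le(1-h)(1+2h)\le|M(i\omega)|^2\le e^{3h}\le e^{180\varepsilon}.
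\]
By spectral factorization, $|M|^2=1+|F|^2$ on the imaginary axis, where $F(s)=f\tp(sI-A)^{-1}B$ with a Hurwitz matrix $A$ of size $d$. Take $D=B$, $R=P=1$ and, for the moment, $Q=ff\tp$. The feedback $u=0$ has gain at most $(e^{180\varepsilon}-1)^{1/2}=O(d^{-1/2})$.

By Kalman's identity \cite{K64}, the return difference of the HJB feedback has squared modulus $1+|F|^2$. It is stable, has a stable inverse, and equals $1$ at infinity, so it is $M$. The transfer function from $w$ to $u$ is therefore $1/M-1$. At $s=i$ its modulus is $|1+1/M_0(i)|>1$. Finally we add a small multiple of $I$ to $Q$. Both estimates persist, because the stabilizing Riccati solution depends continuously on $Q$.
\end{proof}

\subsection{Example 3: matched disturbances with one saturating input}

\begin{theorem}
Let $d\ge2$, $\gamma>1$ and $c'<2d-2$. There is a matched problem of order $d$ with $U=[-1,1]\times\R$ and Hurwitz matrix $A$ such that $\gamma^*\le\gamma$ and $\gB\ge c'$.
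\end{theorem}

\begin{proof}
We keep the data and the state cost of \eqref{ex1} and consider
\[
\dot\eta=\Lambda\eta+b\xi+e(u_1+w_1),\qquad\dot\xi=-N\vartheta+u_2+w_2,\qquad R=P=\operatorname{diag}(1,\varepsilon).
\]
Apply the feedback $u_1=0$, $u_2=-\beta\vartheta$. We add the running cost, including the disturbance term, to $\frac d{dt}\big(\eta\tp X\eta+(1+\varepsilon\beta)\vartheta^2\big)$ and substitute $\vartheta=-u_2/\beta$. The result is a quadratic form in $(\eta,w_1,u_2,w_2)$, which for $\beta\to\infty$ tends to
\[
\psi(\eta,0,w_1)+\varepsilon|\eta|^2+2\varepsilon u_2\,k\big((\Lambda+bk)\eta+ew_1\big)-\varepsilon\big(u_2^2+2u_2w_2+\gamma^2w_2^2\big).
\]
Since $\gamma>1$, this form is negative definite for small $\varepsilon$, as one sees in the variables $(\eta,w_1,\sqrt\varepsilon u_2,\sqrt\varepsilon w_2)$. Taking $\beta$ large gives $\gamma^*\le\gamma$.

The HJB problem for $U_\infty=\{0\}\times\R$ is the unconstrained problem from the proof of Theorem \ref{thm:sharp}. For small $\varepsilon$ its linear closed loop has gain larger than $c'$ with respect to $w_1$. By Lemmas \ref{lem:hjb} and \ref{lem:scale}, the HJB feedback for $\alpha U$ converges locally uniformly to this linear feedback as $\alpha\downarrow0$. By Gronwall's inequality, for fixed $w$ the closed loop states and controls converge uniformly on bounded time intervals. As $\gB$ does not depend on $\alpha$, we conclude that $\gB\ge c'$.
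\end{proof}

\subsection{Example 4: a planar system with one-sided constraints}
For $0<\delta\le1/10$ consider the matched problem
\begin{equation}\label{ex4}
\begin{aligned}
\dot y_1&=(1-\delta)y_1-y_2+u_1+w_1, &\qquad u_1&\ge-1,\\
\dot y_2&=-\delta y_2+u_2+w_2, & u_2&\ge-1,
\end{aligned}
\end{equation}
with $Q=\operatorname{diag}(\delta^2,2\delta)$, $R=\operatorname{diag}(\delta^2,\delta)$ and $P=\delta^{-2}R$. The state $y_2$ is a reserve which holds back the unstable state $y_1$. For large signals it can be raised quickly but decays slowly. The HJB feedback builds up only the reserve that is needed if the disturbance stops, so a persistent disturbance forces it to raise the reserve again and again. A robust feedback builds up twice as much and removes $y_1$.

\begin{theorem}\label{thm:onesided}
For \eqref{ex4} we have $V\in C^1(\R^2)$, and a Lipschitz feedback with values in $U_\infty=[0,\infty)^2$ stabilizes the system globally and exponentially. Moreover
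\[
\gamma^*\le8,\qquad\gB\ge\frac1{12\sqrt\delta}.
\]
\end{theorem}

\begin{proof}
\emph{The bound on $\gamma^*$.} Put $s=(2y_1-y_2)_+$ and apply $u_1=(y_2-2y_1)_+$, $u_2=2s$. Then $\dot y_1=-(1+\delta)y_1+s+w_1$, and $\dot s=-2y_1-\delta s+2w_1-w_2$ where $s>0$. Using $sy_2=s(2y_1-s)$ and Young's inequality, we find for $S=2y_1^2+3s^2+y_2^2$ that
\begin{align*}
\dot S&\le-4y_1^2-4s^2-2\delta y_2^2+(4y_1+12s)w_1+(2y_2-6s)w_2\\
&\le-\big(2y_1^2+2s^2+\delta y_2^2\big)+26w_1^2+(18+\delta^{-1})w_2^2 .
\end{align*}
The last two terms are at most $26\,w\tp Pw$. Further,
\[
y\tp Qy+u\tp Ru\le9\delta^2y_1^2+4\delta s^2+2\delta(1+\delta)y_2^2\le\tfrac{11}5\big(2y_1^2+2s^2+\delta y_2^2\big).
\]
Since $\frac{11}5\cdot26<64$, we get $\gamma^*\le8$. For $w=0$ the same inequalities show that the closed loop is exponentially stable and that $V_0$ is finite.

\emph{Differentiability of $V$.} The variable $r=y_2-y_1$ satisfies
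\begin{equation}\label{gap}
\dot r=(1-\delta)r+u_2-u_1+w_2-w_1 .
\end{equation}
Fix $x$ and an optimal control $u$. Since $u\in L^2$, there is a bounded set $E$ of positive measure on which $u_1\ge-\frac12$. Consider the two variations $(\tilde x,\tilde u)$ of the initial state and the control given by
\[
\tilde x=(1,1),\quad\tilde u=0,\qquad\text{and}\qquad
\tilde x=\Big(0,\int_Ee^{-(1-\delta)t}dt\Big),\quad\tilde u=(\mathbf 1_E,0).
\]
In both cases the variation of $r$ vanishes for large $t$, so the variation of the state is in $L^2$. For $|h|\le\frac12$, the function $h\mapsto V(x+h\tilde x)$ is thus bounded above by the quadratic polynomial $\cJ(u+h\tilde u,0;x+h\tilde x)$, with equality at $h=0$. Being convex, it is differentiable at $h=0$. A finite convex function on $\R^2$ with two-sided derivatives in two independent directions at every point is of class $C^1$ \cite[Theorems 25.2 and 25.5]{R70}. By scaling, $V_\alpha\in C^1(\R^2)$ for all $\alpha>0$.

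\emph{Bounds for $V_0$.} Let $x_1,x_2\ge0$ and $w=0$, and let $u\ge0$ have finite cost. Then $y_2=e^{-\delta t}\chi(t)$ with a nondecreasing function $\chi\ge x_2$. Since $y_1\in L^2$,
\[
x_1=\int_0^\infty e^{-(1-\delta)t}(y_2-u_1)\,dt\le\int_0^\infty e^{-t}\chi(t)\,dt .
\]
On the other hand, since $2\delta\le1$,
\[
\int_0^\infty2\delta y_2^2\,dt=\int_0^\infty e^{-t}\chi\big(t/(2\delta)\big)^2dt\ge\Big(\int_0^\infty e^{-t}\chi(t)\,dt\Big)^2.
\]
Therefore
\begin{equation}\label{low}
V_0(x)\ge\max\{x_1,x_2\}^2\qquad\text{for }x_1,x_2\ge0 .
\end{equation}
If $0\le x_1\le x_2$, the control $u_1=(x_2-x_1)e^{-\delta t}$, $u_2=0$ produces $y=e^{-\delta t}x$. Its cost gives
\begin{equation}\label{up}
V_0(x)\le(1+\delta/2)\,x_2^2\qquad\text{for }0\le x_1\le x_2 .
\end{equation}

\emph{Choice of the scale.} Put $L=1/(4\delta)$ and $\Sigma=\{x:0\le x_1\le L,\ x_2=x_1+\frac12\}$. On $\Sigma$ we have $x_2\ge(1+\delta/2)(x_2-\frac14)$. Hence \eqref{low} and \eqref{up} give $V_0(x)>V_0(x_1,x_2-\frac14)$ there. By Lemma \ref{lem:scale}, \eqref{low} and the continuity of $V_0$, we can fix $\alpha\in(0,\frac18]$ such that
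\begin{align}
V_\alpha(x)&>V_\alpha\big(x_1,x_2-\tfrac14\big)&&\text{for }x\in\Sigma,\label{a1}\\
V_\alpha(L,x_2)&\ge L^2/4&&\text{for }-\alpha/\delta\le x_2\le L+\tfrac12 .\label{a2}
\end{align}
By \eqref{a1} and convexity, $\partial_{x_2}V_\alpha>0$ on $\Sigma$. Since $R$ is diagonal, the HJB feedback for $\alpha U$ therefore satisfies $u_2\le0$ on $\Sigma$.

\emph{The disturbance.} Apply this feedback with $y(0)=0$ and $w=(1,0)$. As long as $0\le y_1\le L$ and $r\le\frac12$, we have
\[
\dot y_1=-\delta y_1-r+u_1+1\ge-\tfrac14-\tfrac12-\tfrac18+1=\tfrac18 .
\]
On $\Sigma$, \eqref{gap} gives $\dot r\le\frac12+\frac18-1<0$, so the trajectory cannot reach $\Sigma$ from the side $r<\frac12$. Hence $y_1(T)=L$ and $r(T)\le\frac12$ at some time $T\le8L$. Also $y_2(T)\ge-\alpha/\delta$, because $u_2\ge-\alpha$. Set $w=0$ after time $T$. The cost incurred after $T$ is at least $V_\alpha(y(T))$, which is at least $L^2/4$ by \eqref{a2}, while $\int_0^\infty w\tp Pw\,dt=T$. Consequently $\gB^2\ge L/32=1/(128\delta)$.
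\end{proof}

\begin{remark}
Theorem \ref{thm:onesided} shows that the subspace condition in Assumption \ref{ass} cannot be dropped, even if the system can be stabilized with controls in $U_\infty$. By Remark \ref{rem:pi}, no condition $\gamma\ge c(d)\gamma^*$ makes the HJB feedback a valid initialization of the bilevel iteration for all convex control sets. This obstruction occurs for linear dynamics, a quadratic cost, and a convex HJB value function of class $C^1$.
\end{remark}

\section*{Concluding remarks}
For linear-quadratic problems which satisfy Assumption \ref{ass}, the HJI synthesis can reduce the gain of the HJB feedback by a factor of at most $(2+o(1))d$, and this factor is approached. For matched disturbances the worst factor grows from order $\sqrt d$ to order $d$ when one of two inputs saturates, and it is unbounded with two one-sided inputs. Two cases remain open. We do not know whether the ratio is bounded in terms of $d$ for $U=[-1,\infty)$, and we have not determined its order for matched problems with $U=[-1,1]$. All gains in this paper refer to arbitrary $L^2$ disturbances. Gains for disturbances of bounded energy, and the second-order equations of \cite{KK26}, are not covered.

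\end{document}
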